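\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[square]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{A Short Proof That Randomized Smoothing\\ Shrinks Decision Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized smoothing makes large classifiers certifiably robust, but it does not treat all classes alike. Mohapatra et al.\ explained this by proving that decision regions contained in a ball or in a narrow cone shrink once the noise exceeds an explicit level. Their argument needs an incomplete gamma inequality that is partly verified numerically, an induction on the dimension, a reduction to the axis of the cone, and a Mills ratio estimate. In this paper, we make two points: 1) the shrinking theorems, with their original constants, have a one-page proof that uses none of these, based on the fact that two balls intersect in no more than the volume of the smaller; 2) for cones in the plane, which the original argument does not cover, the statements can fail, and we determine exactly the numbers of classes for which they hold.
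\end{abstract}

\section{INTRODUCTION}

\begin{table}[h]
\centering
\caption{Where each shrinking theorem of \citet{mohapatra} is stated and proved.}
\label{tbl:lookup}
\begin{tabular}{c|cccc}
\toprule
region geometry & conclusion & original & here & proof\\\midrule
bounded & shrinking & Thm.~3 & Thm.~\ref{thm:ball}(b) & Sec.~\ref{app:ball}\\
bounded & vanishing & Thm.~4 & Thm.~\ref{thm:ball}(a) & Sec.~\ref{app:ball}\\
semi-bounded & shrinking & Thm.~5 & Thm.~\ref{thm:cone} & Sec.~\ref{app:cone}\\
semi-bounded & shrinking rate & Thms.~6, 7 & Thm.~\ref{thm:rate} & Sec.~\ref{app:cone}\\
\bottomrule
\end{tabular}
\end{table}

A robustness certificate guarantees that a classifier is constant on a ball around a given input. For large networks, such certificates are usually obtained by \textit{randomized smoothing}~\citep{lecuyer,li,cohen}, which replaces each prediction by a plurality vote over Gaussian perturbations of the input. Stronger noise permits larger certificates, but it also moves the decision boundaries.

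\citet{mohapatra} quantified this movement. Their main result, the \textit{shrinking phenomenon} (Theorems 3--7 of their paper), gives noise levels beyond which a bounded or cone-shaped class loses ground. Although the statements are elementary, the proofs take several pages and include a numerical check of 90 cases. Our purpose is to derive all five theorems from one inequality whose proof is a single integration. We do not revisit their two synthetic examples on data augmentation or their experiments.

Section~\ref{sec:background} recalls the setting and earlier work; Section~\ref{sec:examples} uses two examples to find the inequality we need; Section~\ref{sec:main} states it together with the shrinking theorems, and compares the two proofs. The complete proof is Section~\ref{app:proofs} of the supplementary materials, and Table~\ref{tbl:lookup} serves as an index.

\section{BACKGROUND}
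\label{sec:background}

\subsection{Randomized Smoothing and Shrinking}
Let $f:\R^d\to\{1,\dots,c\}$ be a measurable classifier and let $Z\sim\mathcal N(0,I_d)$. The smoothed classifier with smoothing factor $\sigma>0$ assigns to $x$ the most probable value of $f(x+\sigma Z)$. \citet{cohen} proved that it is constant within distance $\frac\sigma2[\Phi^{-1}(p_A)-\Phi^{-1}(p_B)]$ of $x$, where $p_A\ge p_B$ are the two largest class probabilities and $\Phi$ is the standard Gaussian CDF. \citet{mohapatra} observed that large $\sigma$ produces large gaps between class-wise accuracies, and traced them to shrinking. Their theorems are among the motivations for the input-dependent smoothing studied by \citet{sukenik}, and are discussed in the survey of \citet{survey}. We know of no proof of them besides the original.

\subsection{Gaussian Measure of Balls}
The theorems depend on bounding the standard Gaussian measure of a ball of radius $\sqrt{\epsilon n}$ in $\R^n$ by $\epsilon$, for $0<\epsilon<1$. The usual Chernoff bound $(\epsilon e^{1-\epsilon})^{n/2}$ \citep[Lemma~15]{ghosh} is too weak for this in low dimension. \citet[Lemmas 3 and 4]{mohapatra} treat centered balls with $\epsilon=1/c$ by a case analysis of the incomplete gamma function, and then show that the centered ball is the worst one.

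We instead write the Gaussian density as a mixture of indicators of balls. This device is classical: it underlies the representation of unimodal laws by \citet{khintchine} and the proof of the inequality of \citet{anderson}. Neither result is needed here.

\section{TWO MOTIVATING EXAMPLES}
\label{sec:examples}

\subsection{A Disc}
In the plane, the centered disc of radius $r$ has Gaussian measure $1-e^{-r^2/2}\le r^2/2$. A disc of radius $R$ therefore gets less than $1/c$ of the vote at its own center once $\sigma>R\sqrt{c/2}$. This is already the vanishing threshold of \citet{mohapatra} for $d=2$. It suggests proving the bound $r^2/n$ in $\R^n$ for all radii and all centers at once, with no reference to $c$.

\subsection{An Interval}
\label{sec:interval}
On the line, $[-r,r]$ has measure of order $r$ for small $r$, so no quadratic bound is possible. Even at $r^2=1/2$ the measure is $0.52\ldots>1/2$. Thus Lemma~3 of \citet{mohapatra}, which is stated in every dimension and proved in dimensions at least two, fails in dimension one. The cross-sections of a planar cone are intervals, so planar cones need separate attention (Proposition~\ref{prop:plane}).

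\section{THE SHRINKING PHENOMENON FROM ONE INEQUALITY}
\label{sec:main}

\textbf{Problem Formulation.}
We use the definitions of \citet{mohapatra}. Throughout, $d\ge2$, $c\ge2$, and $\log$ is the natural logarithm. The decision region of class 1 is a nonempty measurable set $\D\subseteq\R^d$, and its smoothed region is
\[
\D_\sigma=\{x\mid p_\sigma(x)\ge 1/c\},\qquad p_\sigma(x)=\Prob(x+\sigma Z\in\D).
\]
This set contains every point at which class 1 wins the vote. It is closed, because $p_\sigma$ is the convolution of a bounded function with a Gaussian density and hence is continuous.

\textbf{Problem Reduction.}
We bound $p_\sigma$ by applying the following lemma either to a ball containing $\D$ or to the cross-sections of a cylinder or cone containing $\D$.

\begin{Lemma}
\label{lem:ball}
Let $n\ge2$. Every ball of radius $r$ in $\R^n$, whatever its center, has standard Gaussian measure at most $r^2/n$.
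\end{Lemma}

\subsection{Bounded Decision Region}
\label{sec:ball}

\begin{definition}[Shrinking and Vanishing]
For bounded $\D$, let $R$ and $R_\sigma$ be the radii of the smallest closed balls containing $\D$ and $\D_\sigma$. The region shrinks if $R_\sigma<R$. It vanishes if $\D_\sigma=\emptyset$, in which case we set $R_\sigma=0$.
\end{definition}

\begin{Theorem}
\label{thm:ball}
Let $d\ge2$ and let $\D$ be bounded, with $R>0$.
\begin{itemize}
\item[(a)] If $\sigma>\frac{R\sqrt c}{\sqrt d}$, then $\D_\sigma=\emptyset$.
\item[(b)] If $\sigma>\frac{R\sqrt c}{\sqrt{2(d-1)}}$, then $R_\sigma<R$.
\end{itemize}
\end{Theorem}

\subsection{Semi-bounded Decision Region}
\label{sec:cone}

\begin{definition}[Shrinking Along a Direction]
For a unit vector $v$ and a set $A$, let $\Upsilon^v_A=\sup_{x\in A}v^Tx$, with $\sup\emptyset=-\infty$. The region $\D$ shrinks along $v$ if $\Upsilon^v_{\D_\sigma}<\Upsilon^v_\D$.
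\end{definition}

\begin{definition}[$\theta,v$ Cone]
For $0<\theta<\pi/2$, a $\theta,v$ cone is a translate of $\{x\mid -v^Tx\ge\|x\|\cos\theta\}$. A bounding cone of $\D$ minimizes $\Upsilon^v_\C$ among the $\theta,v$ cones $\C\supseteq\D$.
\end{definition}

The constants of \citet{mohapatra} can all be expressed through
\begin{equation}
\label{eq:kappa}
M=\sqrt{\frac{d-1}{c\tan^2\theta}},\qquad
\kappa=M\cdot\frac{(d-1)-2\tan^2(\theta)\,c\log(c-1)}{2(d-1)}=\frac M2-\frac{\log(c-1)}M .
\end{equation}
A cone is \textit{narrow} if $\tan\theta<\sqrt{\frac{d-1}{2c\log(c-1)}}$, which is the same as $\kappa>0$. When $c=2$, every cone is narrow.

\begin{Theorem}
\label{thm:cone}
Let $d\ge3$, and let $\D$ lie in a narrow $\theta,v$ cone $\C$, for instance a narrow bounding cone. If
\[
\sigma>\frac{\Upsilon^v_\C-\Upsilon^v_\D}{\kappa}
=(\Upsilon^v_\C-\Upsilon^v_\D)\tan(\theta)\sqrt{\frac c{d-1}}\cdot\frac{2(d-1)}{(d-1)-2\tan^2(\theta)\,c\log(c-1)},
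\]
then $\Upsilon^v_{\D_\sigma}<\Upsilon^v_\D$.
\end{Theorem}

\begin{Theorem}
\label{thm:rate}
Let $\D$ be any $\theta,v$ cone. There is a real number $\lambda$ such that $\Upsilon^v_\D-\Upsilon^v_{\D_\sigma}=\lambda\sigma$ for all $\sigma>0$. If $d\ge3$, then for all $\sigma,\delta>0$,
\[
\frac{\Upsilon^v_{\D_\sigma}-\Upsilon^v_{\D_{\sigma+\delta}}}{\delta}=\lambda>\kappa .
\]
\end{Theorem}

\citet{mohapatra} state these results for $d>1$. Their proof needs $d\ge3$, for the reason given in Section~\ref{sec:interval}, and the restriction cannot be dropped.

\begin{Proposition}
\label{prop:plane}
Let $d=2$. The bound $\lambda>\kappa$ holds for every cone if and only if $c\le6$. The statement of Theorem~\ref{thm:cone} holds if and only if $c\le20$.
\end{Proposition}

The original statements are thus proved here for every pair $(d,c)$ with $d\ge2$ for which they are true. Proposition~\ref{prop:plane} is proved in Section~\ref{app:plane} and is not used elsewhere.

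\subsection{Remarks on the Proof}

\textbf{What is kept and what is removed.}
We take four elementary steps from \citet{mohapatra}: enclosing a ball in a half-cylinder, slicing a cone across its axis, cutting that axis into three ranges, and rescaling. The estimates around these steps, which make up most of the original proof, are replaced as follows.
\begin{itemize}
\item Their Lemma~3, the gamma inequality, is proved in four regimes, and the regime $3\le d<8$, $2\le c<20$ is checked numerically. Here it is replaced by the inequality $\min(r,s)^n\le r^2s^{n-2}$.
\item Their Lemmas~4 and~5 locate the maximum of $p_\sigma$, by induction on the dimension for a ball and then on each cross-section of a cone. Both become unnecessary, since volume does not depend on the center.
\item Their Lemma~6 on the Mills ratio, and the subsequent choice of an auxiliary parameter, are replaced by one ratio of Gaussian densities. This also explains $\kappa$: it is the mean for which the unit-variance Gaussian density is $c-1$ times as large at $0$ as at $M$.
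\end{itemize}

\textbf{A better rate.}
Because Lemma~\ref{lem:ball} is quadratic in $r$, it can also be averaged directly. For $d\ge3$ and $M>1$, one more line (at the end of Section~\ref{app:cone}) shows that $\sqrt{M^2-1}$ may take the place of $\kappa$ in Theorems~\ref{thm:cone} and~\ref{thm:rate}. This doubles the rate as $\theta\to0$. For $c\ge3$ it also relaxes narrowness to $\tan\theta<\sqrt{(d-1)/c}$, with no logarithm.

\section{CONCLUSION}
The shrinking theorems for randomized smoothing follow from the bound $r^2/n$ on the Gaussian measure of a ball, and that bound follows from comparing volumes. The argument keeps every original constant and needs no special functions or numerical checks. The bound fails only on the line, which accounts for the exceptional behavior of planar cones with many classes.

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Materials}\end{center}

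\section{Proofs for ``THE SHRINKING PHENOMENON FROM ONE INEQUALITY''}
\label{app:proofs}

In any orthonormal coordinates we write $Z=(W,N)$, where $W\in\R^{d-1}$ and $N\in\R$ are independent standard Gaussians. We also write $t_+=\max\{t,0\}$.

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
Let $B$ be the given ball, let $B_s$ be the centered ball of radius $s$, and let $\omega=\vol(B_1)$. Since $n\ge2$,
\[
\vol(B\cap B_s)\le\omega\min(r,s)^n\le\omega r^2s^{n-2}.
\]
Substituting $e^{-\|z\|^2/2}=\int_{\|z\|}^\infty se^{-s^2/2}\,ds$ and exchanging the integrals gives
\[
\int_Be^{-\|z\|^2/2}\,dz=\int_0^\infty\vol(B\cap B_s)\,se^{-s^2/2}\,ds
\le\frac{r^2}n\int_0^\infty n\omega s^{n-1}e^{-s^2/2}\,ds
=\frac{r^2}n\int_{\R^n}e^{-\|z\|^2/2}\,dz,
\]
where the last step is integration in polar coordinates.
\end{proof}

\subsection{Proofs for Sec~\ref{sec:ball}}
\label{app:ball}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
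Translate so that $\D\subseteq\{\|x\|\le R\}$.

(a) For every $x$, the event $x+\sigma Z\in\D$ puts $Z$ in a ball of radius $R/\sigma$. By Lemma~\ref{lem:ball}, $p_\sigma(x)\le R^2/(d\sigma^2)<1/c$.

(b) For $d=2$ the two thresholds coincide, so (a) applies. Let $d\ge3$ and $\|x\|\ge R$, and choose coordinates with $x=(0,\|x\|)$. Then $x+\sigma Z\in\D$ forces both $N\le0$ and $\|W\|\le R/\sigma$. By independence and Lemma~\ref{lem:ball},
\[
p_\sigma(x)\le\frac12\cdot\frac{R^2}{(d-1)\sigma^2}<\frac1c .
\]
So $\D_\sigma$ is a compact subset of the open ball $\{\|x\|<R\}$, and $R_\sigma<R$.
\end{proof}

\subsection{Proofs for Sec~\ref{sec:cone}}
\label{app:cone}

\begin{proof}[Proof of Theorems~\ref{thm:cone} and~\ref{thm:rate}]
Let $d\ge3$ and let $\C\supseteq\D$ be a $\theta,v$ cone, narrow or not. We show that
\begin{equation}
\label{eq:retreat}
\Upsilon^v_{\D_\sigma}<\Upsilon^v_\C-\kappa\sigma\qquad\text{for every }\sigma>0 .
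\end{equation}
Put the apex at the origin and write $x=(u,a)$, where $a=-v^Tx$ is the depth. Then $\C=\{\|u\|\le a\tan\theta\}$ and $\Upsilon^v_\C=0$. Condition on $N$ and apply Lemma~\ref{lem:ball} to $W$. Since $\tan^2\theta/(d-1)=1/(cM^2)$,
\begin{equation}
\label{eq:slice}
p_\sigma(\sigma u,\sigma a)\le\Prob\big(\|u+W\|\le(a+N)\tan\theta\big)\le\E\,h(a+N),
\qquad h(t)=\min\Big\{1,\frac{t_+^2}{cM^2}\Big\}.
\end{equation}
The right side is continuous and nondecreasing in $a$. It is therefore enough to show that $\E\,h(T)<1/c$ for $T=\kappa+N$: then, for some $\epsilon>0$, every point of $\D_\sigma$ has depth at least $(\kappa+\epsilon)\sigma$.

The function $ch-1$ equals $-1$ on $(-\infty,0]$, is negative on $(0,M)$, and never exceeds $c-1$. Hence
\begin{equation}
\label{eq:tails}
c\,\E\,h(T)-1<(c-1)\,\Prob(T>M)-\Prob(T<0).
\end{equation}
By \eqref{eq:kappa}, the density $\varphi$ of $T$ satisfies, for $s\ge0$,
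\[
\frac{\varphi(-s)}{\varphi(M+s)}=e^{(M-2\kappa)(M+2s)/2}=(c-1)^{1+2s/M}\ge c-1 .
\]
Integrating $\varphi(-s)\ge(c-1)\varphi(M+s)$ over $s\ge0$ shows that the right side of \eqref{eq:tails} is at most $0$. This proves \eqref{eq:retreat}.

Theorem~\ref{thm:cone} follows, because its hypothesis says that $\Upsilon^v_\C-\kappa\sigma<\Upsilon^v_\D$.

For Theorem~\ref{thm:rate}, take $\D=\C$. In any dimension $d\ge2$ we have $\sigma\D=\D$, so $p_\sigma(\sigma x)=p_1(x)$ and $\D_\sigma=\sigma\D_1$. Thus $\Upsilon^v_\D-\Upsilon^v_{\D_\sigma}=\lambda\sigma$ with $\lambda=-\Upsilon^v_{\D_1}$. This number is finite because $\D$ contains arbitrarily large balls and lies in the half-space $\{a\ge0\}$. For $d\ge3$, \eqref{eq:retreat} gives $\lambda>\kappa$.
\end{proof}

\noindent\textbf{The better rate.}
We also have $\E\,h(a+N)<\E(a+N)^2/(cM^2)=(a^2+1)/(cM^2)$. If $M>1$, this equals $1/c$ at $a=\sqrt{M^2-1}$. So \eqref{eq:slice} gives \eqref{eq:retreat} with $\sqrt{M^2-1}$ in place of $\kappa$.

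\section{Additional Analysis: Cones in the Plane}
\label{app:plane}

This section proves Proposition~\ref{prop:plane}. Keep the coordinates of Section~\ref{app:cone}, rescale so that $\sigma=1$, and put $L=\log(c-1)$ and $\beta=\sqrt{2/(\pi c)}$. Now $W$ is a scalar and $\tan\theta=1/(M\sqrt c)$. From $1-t^2/2\le e^{-t^2/2}\le1$ we get, for $r\ge0$,
\begin{equation}
\label{eq:interval}
\Prob(|u+W|\le r)\le\sqrt{2/\pi}\;r,\qquad \Prob(|W|\le r)\ge\sqrt{2/\pi}\,(r-r^3/6).
\end{equation}
By the first bound, \eqref{eq:slice} holds with $h(t)=\min\{1,\beta t_+/M\}$.

\paragraph{Both statements hold for $c\le6$.}
As before, it suffices to show that $\E\,h(T)<1/c$ for $T=\kappa+N$. If $c=2$, then $T$ and $M-T$ have the same law. The sum $h(t)+h(M-t)$ equals $\beta<1$ on $[0,M]$ and is at most $1$ elsewhere, so $\E\,h(T)<1/2$. If $3\le c\le6$, then $2L>1$, and
\[
2\,\E\,T_+=\kappa+\E|T|\le\kappa+\sqrt{\kappa^2+1}<\kappa+\sqrt{\kappa^2+2L}=M .
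\]
Hence $\E\,h(T)<\beta/2=1/\sqrt{2\pi c}<1/c$, because $c<2\pi$.

\paragraph{The rate bound fails for $c\ge7$.}
Take $\D=\C$ and let $\theta\to0$, so that $M\to\infty$ and $\kappa/M\to1/2$. By \eqref{eq:interval},
\[
p_1(0,\kappa)\longrightarrow\Prob\Big(|W|\le\frac1{2\sqrt c}\Big)\ge\frac1{\sqrt{2\pi c}}\Big(1-\frac1{24c}\Big)>\frac1c .
\]
For small $\theta$, the point $(0,\kappa)$ is therefore interior to $\D_1$, and $\lambda<\kappa$.

\paragraph{Shrinking holds for $7\le c\le20$.}
Let $\Delta=\Upsilon^v_\C-\Upsilon^v_\D$, so that $0\le\Delta<\kappa$ by hypothesis. Since $\D\subseteq\C\cap\{a\ge\Delta\}$,
\[
p_1(u,a)\le G(a):=\frac\beta M\,\E\big[(a+N)\mathbf 1_{\{a+N\ge\Delta\}}\big].
\]
The function $G$ is continuous and nondecreasing, so it suffices to show that $G(\Delta)<1/c$. Put $S=(\kappa+|N|)/M$. Then $G(\Delta)\le\frac\beta2\,\E S$, and
\begin{equation}
\label{eq:mean}
\E S=\frac12+\frac{\sqrt{2/\pi}}M-\frac L{M^2}\le\frac12+\frac1{2\pi L},
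\qquad\text{with equality at }M=\sqrt{2\pi}\,L .
\end{equation}
Thus $\sqrt{2\pi}\,c\,G(\Delta)\le\gamma(c):=\sqrt c\,\big(\frac12+\frac1{2\pi L}\big)$. For real $c\ge7$ we have $L>1$, so
\[
(\log\gamma)'(c)=\frac1{2c}-\frac1{(c-1)L(\pi L+1)}>0 .
\]
Finally, $\gamma(20)<2.48<\sqrt{2\pi}$, which gives $G(\Delta)<1/c$.

\paragraph{Shrinking can fail for $c\ge21$.}
Choose $\theta$ so that $M=\sqrt{2\pi}\,L$. Then $M>7$ and $\kappa>0$. For $0<\Delta<\kappa$, let $\D=\C\cap\{a\ge\Delta\}$. Its bounding cone is $\C$, and $\sigma=1$ satisfies the hypothesis of Theorem~\ref{thm:cone}. As $\Delta\uparrow\kappa$,
\[
p_1(0,\Delta)\longrightarrow q:=\tfrac12\,\Prob\big(|W|\le S/\sqrt c\big).
\]
Minkowski's inequality and $\E N^4=3$ give $(\E S^3)^{1/3}\le\frac12+3^{1/4}/7<\frac34$. Using \eqref{eq:interval}, equality in \eqref{eq:mean}, and $\gamma(c)\ge\gamma(21)>2.53$, we obtain
\[
\sqrt{2\pi}\,c\,q\ge\gamma(c)-\frac{\E S^3}{6\sqrt c}>2.53-0.02>\sqrt{2\pi}.
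\]
So $q>1/c$. For $\Delta$ close to $\kappa$ we therefore have $(0,\Delta)\in\D_1$, and $\Upsilon^v_{\D_1}\ge-\Delta=\Upsilon^v_\D$. \qed

\end{document}
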